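\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\MSE}{MSE}

\begin{document}
\title{How Weak Can a Weak Factor Be?\\ Sharp Thresholds in the Canonical Decomposition of Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gap between the dynamic and the static common component of a panel of $n$ time series is driven by weak factors, whose strength does not grow with $n$. We determine how weak such a factor can be and still be found from $T$ observations. With $q$ common shocks, impulse responses decaying like $\rho^j$, and idiosyncratic spectral density bounded by $\sigma^2$, the minimax threshold is
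\[
w^*=\frac{\sigma^2}{T}\sqrt{\frac{qn\log(T\sqrt n)}{2\log(1/\rho)}}
\]
for $n$ between $T^{2/3+\epsilon}$ and $T^{2-\epsilon}$. Below it no test is uniformly consistent. Above it an explicit procedure detects and counts the weak factors, and it recovers a factor of strength $\gamma w^*$ with the minimax squared correlation $1-\gamma^{-2}$. The threshold is below that of principal components by a factor of order $\sqrt{\log T/T}$, and it is attained under unknown cross-sectional and serial dependence. We also prove that weak factors explain at most a fraction $O(\log n/n)$ of the variance of the panel, and we find the exact minimax risk for the dynamic common component when $n/T$ has a positive finite limit.
\end{abstract}

\section{Introduction}

A large stationary panel $(y_{it})$, observed for $i\le n$ and $t\le T$, can be split into common and idiosyncratic parts in two ways. The static factor model (Chamberlain and Rothschild, 1983; Stock and Watson, 2002; Bai, 2003) writes
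\[
y_{it}=C_{it}+e_{it}=\Lambda_iF_t+e_{it},
\]
with $r$ pervasive factors $F_t$. The Generalized Dynamic Factor Model (Forni et al., 2000; Forni and Lippi, 2001) writes
\[
y_{it}=\chi_{it}+\xi_{it}=\sum_{j\ge0}K_i(j)\varepsilon_{t-j}+\xi_{it},
\]
with $q$ common shocks $\varepsilon_t$. Gersing, Barigozzi, Rust and Deistler (2023), hereafter GBRD, proved that the two fit into one canonical decomposition,
\begin{equation}\label{eq:canon}
y_{it}=C_{it}+e^\chi_{it}+\xi_{it},\qquad e^\chi_{it}=\chi_{it}-C_{it}.
\end{equation}
The middle term is the \emph{weak common component}. The eigenvalues $w_1\ge w_2\ge\cdots$ of its covariance matrix stay bounded as $n$ grows. We call them the \emph{strengths} of the weak factors.

GBRD argue that weak factors are present in essentially every panel, and they advise checking for them before choosing between static and dynamic methods. This raises three questions. How much variance can weak factors explain? How weak can one be and still be detected and estimated? And what is the best way to estimate $\chi_{it}$ in their presence? We answer all three, with exact constants.

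Our main result concerns the second question. Principal components see a factor only if its strength exceeds $\sigma^2\sqrt{n/T}$, in the case of white noise of variance $\sigma^2$, and they are inconsistent at every bounded strength when $n/T$ has a positive limit (Onatski, 2012). The weak factors in \eqref{eq:canon} turn out to have a phase transition of their own, much lower down. Write
\[
\ell(x)=\frac{\log x}{2\log(1/\rho)}
\]
for the lag at which $\rho^{2j}$ reaches $1/x$. The transition occurs at
\begin{equation}\label{eq:wstar}
w^*=\frac{\sigma^2}{T}\sqrt{n\,q\,\ell(T\sqrt n)}.
\end{equation}
Equality of the static and dynamic decompositions can be tested consistently against strengths of at least $\gamma w^*$ if $\gamma>1$, and cannot if $\gamma<1$ (Theorem \ref{thm:detect}). The minimax squared correlation between such a factor and an estimate of it tends to $(1-\gamma^{-2})_+$ (Theorem \ref{thm:recover}). When $n\asymp T$, factors of \emph{vanishing} strength are therefore recovered consistently, provided the strength is large compared with $\sqrt{\log T/T}$.

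The reason is a matter of dimension. The path of an arbitrary factor can be anywhere in $\mathbb R^T$. A weak factor in \eqref{eq:canon} with strength of order $w^*$ or more is close to the span of the last $\ell(T\sqrt n)$ shocks, and the pervasive factors reveal that span. Replacing the dimension $q\ell(T\sqrt n)$ in \eqref{eq:wstar} by $T$ gives back the threshold of principal components. The difficulty is that, on this span, the noise is larger than $w^*$ by a factor of order $\sqrt{n/\log T}$. Its mean and covariance depend on an unknown $n\times n$ spectral density, and the span itself has to be estimated.

The first question has a short answer: the total variance of the weak common component is at most a constant times $\log n$, and we give the best constant (Theorem \ref{thm:size}). For the third, we show that when $n\asymp T$ neither static principal components nor an unrestricted regression on their leads and lags is minimax. The reciprocal of the minimax risk is the sum of the reciprocals of their two worst-case risks, and a data-driven mixture attains it (Theorem \ref{thm:risk}).

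The closest earlier results are the following. GBRD (Theorem 8) estimate finitely many weak factors when a fixed set of series carries them with strengths bounded away from zero. Gersing (2024) introduced the idea of regressing the data on lagged static principal components. He obtains series-by-series inference, assuming that $\chi_{it}$ is a finite distributed lag of $F_t$. Barigozzi and Hallin (2024) review the various notions of weakness. To our knowledge no detection threshold, lower bound, or panel-wide test with optimal power was available for the weak common component.

We borrow several tools. Fan, Ke and Liao (2021) project a panel on observed covariates before extracting strong factors. Deleting diagonal terms to remove a high-dimensional bias follows Chen and Qin (2010), and the martingale treatment of the resulting statistic follows Hall (1984). The transition of Baik, Ben Arous and P\'ech\'e (2005) was extended to very rectangular matrices with independent noise by Feldman (2023). Our eigenvector analysis adapts Benaych-Georges and Nadakuditi (2011). The lower bound for testing is in the tradition of Onatski, Moreira and Hallin (2013) and Cai, Ma and Wu (2015).

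Section \ref{sec:rep} defines the class of models and gives the population results. Section \ref{sec:est} describes the estimators and states their optimality. Section \ref{sec:conc} concludes, and the Appendix proves the results of Section \ref{sec:est}.

\paragraph{Basic notation.} We write $\mu_j(\cdot)$ for the $j$th largest eigenvalue, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_p$ for the $L^p$ norm. A process $v$ has covariance $\Gamma_v$ and spectral density $f_v(\theta)=\sum_je^{-\iota j\theta}\E v_tv_{t-j}'$. The symmetric $d\times d$ matrices form a Euclidean space $\mathbb S_d$ under $\langle\cdot,\cdot\rangle$. A GOE matrix is $\sqrt{2/d}$ times a standard Gaussian element of $\mathbb S_d$. Constants $c,C>0$ may change from line to line.

\section{Representation theory}\label{sec:rep}

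\subsection{The class of models}

Fix integers $1\le q\le r$ and positive constants $\rho<1$, $\sigma$, $B$, $c_0$, $A$. We take $c_0\le1/(2r)$ and $A\ge105(1+\sigma)\rho^{-r}$, which only enlarges the class below. Let $y_t=(y_{1t},\dots,y_{nt})'$.

\begin{assumption}[Shocks]\label{A1}
The sequences $(\varepsilon_t)$, of dimension $q$, and $(\eta_t)$, of any dimension, are i.i.d.\ and independent of each other, with mean zero and identity covariance. The vector $\zeta_t=(\varepsilon_t',\eta_t')'$ satisfies $\E(a'\zeta_t)^8\le A\|a\|^8$ for all $a$.
\end{assumption}

\begin{assumption}[Dynamic Structure]\label{A2}
We have $y_t=\chi_t+\xi_t$, with $\chi_t=\sum_{j\ge0}K(j)\varepsilon_{t-j}$ and $\xi_t=\sum_{j\ge0}D(j)\eta_{t-j}$. Every row of $K(j)$ and of $D(j)$ has norm at most $A\rho^j$. For all $\theta$,
\[
\mu_q(f_\chi(\theta))\ge c_0n,\qquad \mu_1(f_\xi(\theta))\le\sigma^2 .
\]
\end{assumption}

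\begin{assumption}[Static Structure]\label{A3}
$\mu_r(\Gamma_\chi)\ge c_0n$ and $\mu_{r+1}(\Gamma_\chi)\le B$.
\end{assumption}

Let $\mathcal P_n$ be the class of models satisfying A\ref{A1}--A\ref{A3}. These are uniform versions of Assumptions A4, A5 and A9 in GBRD. They ask more of the shocks, namely eight moments and independence between $\varepsilon$ and $\eta$. The moment bound holds, for instance, for independent coordinates with bounded eighth moments. We need no autoregressive representation, no invertibility, and no sparsity of the weak loadings.

\begin{definition}[Weak Factors and Their Strengths]
Let $P$ project on the $r$ leading eigenvectors of $\Gamma_\chi$, and set
\[
C_t=P\chi_t=\Lambda F_t,\qquad e^\chi_t=(I-P)\chi_t=\sum_{k=1}^{r_w}\sqrt{w_k}\,p_kF^w_{kt}.
\]
Here $w_k=\mu_{r+k}(\Gamma_\chi)$, the $p_k$ are the corresponding orthonormal eigenvectors, and $r_w$ is the number of positive $w_k$. The coordinates of $F_t$ and the weak factors $F^w_{kt}$ are the normalized principal components of $\chi_t$. The \emph{weak variance} is $\tau=\sum_kw_k=\sum_i\E(e^\chi_{it})^2$.
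\end{definition}

The static and dynamic decompositions coincide exactly when $\tau=0$.

\begin{rem}[Finite $n$]
GBRD define $e^\chi_{it}$ through a limit in $n$. The version above is the population counterpart of their estimator II.b. Under their assumptions the two differ by $O(n^{-1/2})$ in $L^2$ in each coordinate. A convention is needed at finite $n$, because weak loadings that lie in the span of $\Lambda$ can be absorbed into $F_t$.
\end{rem}

\subsection{The size of the weak common component}

All our lower bounds use the following family.

\begin{example}[Benchmark models]\label{ex}
Let the shocks be Gaussian. Stack $\varepsilon_t,\varepsilon_{t-1},\dots$ into one vector, call its first $r$ entries $F^\circ_t$, and call the next $d=qJ_0-r$ entries $x^\circ_t$. Let the rows of $\Lambda^\circ$ cycle through the unit vectors of $\mathbb R^r$. Let the $n'=n-r$ columns of $O$ be an orthonormal basis of the complement of the range of $\Lambda^\circ$. For $\Theta\in\mathbb R^{n'\times d}$ put
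\begin{equation}\label{eq:bench}
y_t=\Lambda^\circ F^\circ_t+O\Theta x^\circ_t+\sigma\eta_t .
\end{equation}
Since $F^\circ_t$ contains $\varepsilon_t$ and $O'\Lambda^\circ=0$, both $\mu_q(f_\chi(\theta))$ and $\mu_r(\Gamma_\chi)$ are at least $\lfloor n/r\rfloor$. So for large $n$ the model is in $\mathcal P_n$, with $e^\chi_t=O\Theta x^\circ_t$, as soon as
\begin{equation}\label{eq:member}
\|\Theta\|^2\le B\quad\text{and}\quad\max_{i,j}|(O\Theta)_{ij}|\le\rho^{J_0}/\sqrt q .
\end{equation}
\end{example}

\begin{theorem}[Size of the Weak Common Component]\label{thm:size}\mbox{}
\begin{enumerate}
\item Let $\chi_t=\sum_{j\ge0}K(j)\varepsilon_{t-j}$ be any square-summable filter of a $q$-dimensional orthonormal white noise. Let $\Gamma_\chi=\Gamma_C+\Gamma_{e^\chi}$ with $\mu_1(\Gamma_{e^\chi})\le B$. Then, for every integer $J\ge0$,
\[
\tr\Gamma_{e^\chi}\le qBJ+\sum_{j\ge J}\|K(j)\|_F^2 .
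\]
\item As $n\to\infty$, $\ \sup_{\mathcal P_n}\tau=(1+o(1))\,qB\,\ell(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Pi$ project on the span of the columns of $K(0),\dots,K(J-1)$. It has rank at most $qJ$, so $\tr(\Pi\Gamma_{e^\chi})\le qBJ$. Moreover
\[
\tr\{(I-\Pi)\Gamma_{e^\chi}\}\le\tr\{(I-\Pi)\Gamma_\chi\}\le\sum_{j\ge J}\|K(j)\|_F^2 .
\]
This is part 1. Taking $J=\lceil\ell(n)\rceil$ gives $\tau\le qB\ell(n)+C$ on $\mathcal P_n$.

Conversely, take $J_0=\lfloor\ell(n/\log^2n)\rfloor$ in Example \ref{ex}, and let $\Theta$ have independent $\mathcal N(0,b/n)$ entries with $b<B$. Then $\|\Theta'\Theta-bI\|\to0$ in probability. The largest entry of $O\Theta$ is $O_P(\sqrt{\log n/n})$, while $\rho^{J_0}\ge\log n/\sqrt n$. Thus \eqref{eq:member} holds with probability tending to one, and $\tau=(1+o_P(1))qb\,\ell(n)$. Let $b\uparrow B$.
\end{proof}

\begin{rem}[Weak factors matter for few series]
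On $\mathcal P_n$, at most $C\log n/\epsilon$ series have a weak common component of variance above $\epsilon$. More generally, part 1 gives $\tau/n\to0$ whenever the filters $K_i(\cdot)$ are square-summable uniformly in $i$. A non-vanishing weak share, as in Example 1 of GBRD, requires delays that diverge along the panel. These are asymptotic statements, and they do not rule out sizeable shares when $n$ is about 100.
\end{rem}

\subsection{A limit to identification}

Some weak factors cannot be seen even with an infinite sample.

\begin{proposition}[Identification Floor]\label{prop:floor}
There is $c>0$ such that, for all large $n$, two models in $\mathcal P_n$ generate the same law of $(y_t)$, although $\tau=0$ in one and $w_1=c/n$ in the other.
\end{proposition}

\begin{proof}
In \eqref{eq:bench} take $J_0=r+1$, let $\Theta$ be zero except for a first column of squared norm $c/n$, and halve the noise variance. Compared with $\Theta=0$, this changes $f_\chi$ by a trigonometric polynomial $\Delta(\theta)$ of degree at most $r$, with $\|\Delta(\theta)\|\le2\sqrt{rc}+c/n$. For small $c$, the matrix $\sigma^2I/2+\Delta(\theta)$ lies between $\sigma^2I/4$ and $\sigma^2I$. A Gaussian process with this spectral density has a Wold representation of order $r$, whose coefficient rows have norm at most $\sigma\le A\rho^r$. Use it as the idiosyncratic component of the model with $\Theta=0$.
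\end{proof}

\section{Estimation of the weak common component and factors}\label{sec:est}

\subsection{Estimation in practice}

The procedure takes one input, a lag horizon $J$, which is specified in each theorem. It does not use $q$, $r$, $r_w$, $\sigma$ or $B$. Set
\[
m=\lceil\sqrt J\rceil,\qquad T_0=\lceil T/\sqrt{\log T}\rceil,\qquad L=\lceil\log^3T\rceil,\qquad L_0=\lceil\log^2T\rceil .
\]
The first $T_0$ observations form a \emph{pilot sample}.

\paragraph{Part I - Pervasive factors.} Let $\wh V$ collect the orthonormal eigenvectors of $T_0^{-1}\sum_{t\le T_0}y_ty_t'$ whose eigenvalues exceed $n/\log T$. For all $t$ put
\[
\wh P=\wh V\wh V',\qquad\wh F_t=n^{-1/2}\wh V'y_t,\qquad\wh e_t=(I-\wh P)y_t .
\]

\paragraph{Part II - A basis for the weak factors.} Let $x_t=(\wh F_{t+m}',\dots,\wh F_{t-J-m}')'$, which is available on $\mathcal T=\{J+m<t\le T-m\}$. Regress $x_t$ on $\wh F_t$ over $\mathcal T_0=\{J+m<t\le T_0-m\}$, with coefficient $\wh\Phi$, and put $\wt x_t=x_t-\wh\Phi\wh F_t$. Compute the second moment matrix of $\wt x_t$ over $\mathcal T_0$, and let $d$ be the number of its eigenvalues above $1/m$. Let $u_t=\wh\Psi x_t\in\mathbb R^d$ be the corresponding principal components of $\wt x_t$, normalized to have unit second moment over $\mathcal T_0$. In the final estimators, set $u_t=0$ outside $\mathcal T$.

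\paragraph{Part III - The weak covariance matrix.} Cut the dates after $T_0$ into $N=\lfloor(T-T_0)/(L+2L_0)\rfloor$ consecutive segments of length $L+2L_0$. Let $I_b$ be the middle $L$ dates of segment $b$. Define
\[
Z_b=\frac1L\sum_{t\in I_b}\wh e_tu_t',\qquad\wh\beta=\frac1N\sum_bZ_b,\qquad\wh W=\frac1{N(N-1)}\sum_{b\ne b'}Z_b'Z_{b'},\qquad\wh\tau=\tr\wh W .
\]
Estimate the covariance of the noise in $\wh W$ by the self-adjoint operator $\wh{\mathcal V}$ on $\mathbb S_d$ with quadratic form
\[
\langle S,\wh{\mathcal V}S\rangle=\frac{L^2}{nN(N-1)}\sum_{b\ne b'}\langle Z_bS,Z_{b'}\rangle^2 .
\]
Put $\wh s^{\,2}=\|\wh{\mathcal V}\|+1/\log T$, $T_*=L\sqrt{N(N-1)}$ and $\wh w=\wh s\sqrt{nd}/T_*$. Draw an independent standard Gaussian $\Xi\in\mathbb S_d$ and form
\begin{equation}\label{eq:M}
\wh{\mathcal M}=\wh W/\wh w+\sqrt{2/d}\,\bigl(I-\wh{\mathcal V}/\wh s^{\,2}\bigr)^{1/2}\,\Xi .
\end{equation}
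The second term tops up the noise until it is approximately a GOE matrix. This is what removes the dependence on the idiosyncratic spectral density.

\paragraph{Part IV - Weak factors and dynamic common component.} Let $\wh v_k$ be the $k$th unit eigenvector of $\wh{\mathcal M}$. Set
\[
\wh r_w=\#\{k:\mu_k(\wh{\mathcal M})>2+d^{-1/4}\},\qquad\wh F^w_{kt}=\wh v_k'u_t,\qquad\wh\chi_t=\wh Py_t+\wh\lambda\,\wh\beta u_t ,
\]
where $\wh\lambda$ is $\wh\tau/\|\wh\beta\|_F^2$ truncated to $[0,1]$.

\subsection{Optimality}

\begin{assumption}[Sample Sizes]\label{A4}
$T\to\infty$ and $T^{2/3+\epsilon}\le n\le T^{2-\epsilon}$ for some fixed $\epsilon>0$.
\end{assumption}

Let $\mathcal P_n(\gamma)$ be the set of models in $\mathcal P_n$ with exactly one weak factor, of strength at least $\gamma w^*$. Statements about our estimators hold along every sequence of models in $\mathcal P_n$ that satisfies the stated conditions, and hence uniformly. Lower bounds cover all measurable procedures, including randomized ones that know the constants of the class.

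\begin{theorem}[Detection Threshold]\label{thm:detect}
Assume A\ref{A1}--A\ref{A4} and let $J=\lceil\ell(T\sqrt n\log^2T)\rceil$.
\begin{enumerate}
\item If $\tau=0$, then $d^{2/3}\{\mu_1(\wh{\mathcal M})-2\}$ converges in law to the GOE Tracy--Widom distribution. In every model, $\Pb(\wh r_w\le r_w)\to1$.
\item For fixed $k$ and $\gamma>1$, if $w_k\ge\gamma w^*$ then $\Pb(\wh r_w\ge k)\to1$.
\item $\wh\tau=(1+o_P(1))\,\tau+O_P(w^*)$.
\item For $0<\gamma<1$, every sequence of tests $\phi$ satisfies
\[
\liminf_{T\to\infty}\Bigl\{\sup_{\mathcal P_n:\ \tau=0}\E\phi+\sup_{\mathcal P_n(\gamma)}\E(1-\phi)\Bigr\}\ge\tfrac12\sqrt{1-\gamma^2}.
\]
\end{enumerate}
\end{theorem}

By parts 1 and 2, rejecting $\tau=0$ when $\wh r_w\ge1$ makes both errors vanish above $w^*$, and $\wh r_w$ is consistent for a bounded number of factors above $w^*$. Part 1 also supplies critical values for a test of any given level. By part 4, the constant in $w^*$ cannot be lowered, and $O_P(w^*)$ in part 3 cannot be improved to $o_P(w^*)$.

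For two paths $f,g\in\mathbb R^T$ let $R^2(f,g)=(f'g)^2/(\|f\|^2\|g\|^2)$, with $0/0=0$.

\begin{theorem}[Recovery of Weak Factors]\label{thm:recover}
Assume A\ref{A1}--A\ref{A4}, with $J$ as in Theorem \ref{thm:detect}.
\begin{enumerate}
\item Let $k$, which may depend on $T$, satisfy $w_{k-1}\ge(1+c)w_k$ and $w_k\ge(1+c)w_{k+1}$ for a fixed $c>0$, where $w_0=\infty$.
\begin{enumerate}
\item If $r_w$ is bounded and $w_k\ge\gamma w^*$ with $\gamma>1$, then $R^2(\wh F^w_k,F^w_k)\ge1-\gamma^{-2}-o_P(1)$.
\item If $w_k/w^*\to\infty$, then $R^2(\wh F^w_k,F^w_k)\to1$ in probability, whatever the value of $r_w$.
\end{enumerate}
\item For every $\gamma>0$, with the supremum taken over all estimators,
\[
\lim_{T\to\infty}\ \sup_{\wt F}\ \inf_{\mathcal P_n(\gamma)}\E\,R^2(\wt F,F^w_1)=(1-\gamma^{-2})_+ .
\]
\end{enumerate}
\end{theorem}

\begin{rem}[Infinitely many weak factors]
Along a fixed infinite panel each $w_k$ is non-decreasing in $n$, while $w^*\to0$. Part 1(b) then recovers every weak factor whose limiting strength is positive and simple. The loadings may be spread over all series, and there may be infinitely many weak factors. Theorem 8 of GBRD covers neither case.
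\end{rem}

\begin{rem}[The range of sample sizes]
The exponents in A\ref{A4} mark real boundaries. If $n\le T^{2/3-\epsilon}$, then $w^*=o(1/n)$, and Proposition \ref{prop:floor} makes detection at $w^*$ impossible. If $n\ge T^2$, then $w^*$ eventually exceeds the largest admissible strength $B$.
\end{rem}

\begin{rem}[Short memory]
The upper bounds use $J$ only through $J\to\infty$, $J=O(\log T)$ and the tail bound in Lemma \ref{lem:reduce}. If $e^\chi_t$ involves a bounded number of lags of $\varepsilon_t$, then $J$ may diverge arbitrarily slowly. Theorem \ref{thm:detect}.1--3 and Theorem \ref{thm:recover}.1 then hold with $\sigma^2\sqrt{nqJ}/T$ in place of $w^*$.
\end{rem}

We turn to the dynamic common component. Let $\MSE(\wt\chi)=(nT)^{-1}\sum_{t\le T}\|\wt\chi_t-\chi_t\|^2$ and
\[
\mathcal R_{\rm s}=\frac{qB\,\ell(n)}n,\qquad\mathcal R_{\rm d}=\frac{q\sigma^2\ell(n)}T,\qquad\frac1{\mathcal R^*}=\frac1{\mathcal R_{\rm s}}+\frac1{\mathcal R_{\rm d}} .
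\]

\begin{theorem}[Minimax Risk for the Dynamic Common Component]\label{thm:risk}
Assume A\ref{A1}--A\ref{A3}, let $n/T$ converge to a positive finite limit, and let $J=\lceil\ell(n)\rceil$.
\begin{enumerate}
\item $\MSE(\wh\chi)\le(n/\tau+1/\mathcal R_{\rm d})^{-1}+o_P(\mathcal R^*)\le(1+o_P(1))\mathcal R^*$.
\item For every $\epsilon>0$, $\ \inf_{\wt\chi}\sup_{\mathcal P_n}\Pb\{\MSE(\wt\chi)>(1-\epsilon)\mathcal R^*\}\to1$.
\end{enumerate}
\end{theorem}

\begin{rem}[Static or dynamic?]
The proof shows that the static estimator, $\wh\lambda=0$, has worst-case error $\mathcal R_{\rm s}$, and that the unrestricted regression, $\wh\lambda=1$, has worst-case error $\mathcal R_{\rm d}$. Thus static principal components already attain the minimax \emph{rate} $\log T/T$ for the \emph{dynamic} common component, on average over the panel. They lose the constant factor $1+BT/(\sigma^2n)$, which shrinkage in the manner of James and Stein (1961) removes. By comparison, the bounds of GBRD (Proposition 2) on the squared error of spectral estimators with the Bartlett kernel are no smaller than $T^{-2/3}$.
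\end{rem}

\section{Conclusions}\label{sec:conc}

Sharing shocks with the pervasive factors lowers the detection threshold of a weak factor from $\sigma^2\sqrt{n/T}$ to $w^*$, and no method can lower it further. The same structure limits the total variance of all weak factors to order $\log n$. The difference between the static and dynamic decompositions can thus be tested very finely, although it is small for most series.

Our procedure needs an upper bound on the decay rate $\rho$, and it uses $m$ leads of the data. The exact constants rest on $\log T\to\infty$, and we have not studied their accuracy in finite samples.

\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proofs for Section \ref{sec:est}}

Fix a sequence of models in $\mathcal P_n$, assume A\ref{A4}, and let $J\to\infty$ with $J=O(\log T)$. Write $X\prec a$ if, for some constant $C$, $|X|\le a\log^CT$ with probability tending to one. Call $X$ \emph{negligible} if $X\prec T^{-c}$ for some $c>0$. Put
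\[
\kappa=1+n/T,\qquad\delta^2=1/n+\kappa/T .
\]
By A\ref{A4},
\begin{equation}\label{eq:neg}
\kappa/\sqrt n\quad\text{and}\quad\delta^2T/\sqrt n\quad\text{are negligible.}
\end{equation}
The filters of $e^\chi_t$ and $F_t$ are $K^w(j)=(I-P)K(j)$ and $H(j)=(\Lambda'\Lambda)^{-1}\Lambda'K(j)$. By A\ref{A2} and A\ref{A3}, $\|K^w(j)\|_F^2\le\min(qB,A^2n\rho^{2j})$. Hence
\begin{equation}\label{eq:filters}
\sum_j\|K^w(j)\|_F\le C\log n,\qquad\|H(j)\|\le C\rho^j,\qquad\|\Lambda\|^2\le Cn,\qquad\|\Gamma_e\|\le B+\sigma^2,
\end{equation}
where $e_t=e^\chi_t+\xi_t$. Let $t_J=\sum_{j>J}\|K^w(j)\|_F^2$, so that $t_J\le Cn\rho^{2J}$.

\subsection{Preliminary lemmas}

For a scalar linear process $z_t=\sum_{j\in\mathbb Z}a_j'\zeta_{t-j}$, write $|z|_1=\sum_j\|a_j\|$.

\begin{lemma}\label{lem:mom}
(i) If $v$ is a vector of linear processes at one date and $v^*$ is an independent copy, then $(\E\|v\|^8)^{1/8}\le C(\E\|v\|^2)^{1/2}$ and $\|v'v^*\|_8\le C\|\Gamma_v\|_F$.

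(ii) For scalar linear processes $z,\wt z$ and any interval $I$,
\[
\Bigl\||I|^{-1}\sum_{t\in I}(z_t\wt z_t-\E z_t\wt z_t)\Bigr\|_2\le C|I|^{-1/2}|z|_1|\wt z|_1 .
\]
\end{lemma}

\begin{proof}
The Marcinkiewicz--Zygmund inequality and A\ref{A1} give $\|z_t\|_8\le C\|z_t\|_2$. Minkowski's inequality for $\sum_iv_i^2$ gives the first bound in (i). For the second, condition on $v^*$ and then apply the first bound to $\Gamma_v^{1/2}v^*$. For (ii), fix $j,k$. The centered products $(a_j'\zeta_{t-j})(\wt a_k'\zeta_{t-k})$ are uncorrelated over $t$, with variance at most $C\|a_j\|^2\|\wt a_k\|^2$. Sum the resulting bounds over $j,k$.
\end{proof}

The matrices $\wh V,\wh\Phi,\wh\Psi$ depend only on the pilot sample. Let $\E_0$ denote expectation when they are held fixed and applied to an independent copy of the process. We have $\max_i|y_i|_1\le C$ and $\|\wh V\|\le1$. Apply Lemma \ref{lem:mom}(ii) entrywise to the sample moments of $y$, and only then multiply by $n^{-1/2}\wh V$. For $I\in\{\mathcal T_0,\mathcal T\}$ this gives
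\begin{equation}\label{eq:sample}
\Bigl\|\frac1{|I|}\sum_{t\in I}x_tx_t'-\E_0x_tx_t'\Bigr\|\prec T^{-1/2},\qquad
\Bigl\|\frac1{|I|}\sum_{t\in I}v_tx_t'-\E_0v_tx_t'\Bigr\|_F\prec T^{-1/2}.
\end{equation}
The second bound holds for any vector linear process $v$ with non-random coefficients and $\sum_i|v_i|_1^2\prec1$. By \eqref{eq:filters} and Minkowski's inequality, $v=e^\chi$ qualifies. So does $v=F^w_k$ when $w_k\ge T^{-1}$, because its $j$th coefficient has norm at most $\min(1,A\sqrt{nT}\rho^j)$.

\begin{lemma}\label{lem:pilot}
We have $\|\wh P-P\|=O_P(T_0^{-1/2}+n^{-1})$. With probability tending to one, the following also hold.
\begin{enumerate}
\item[(i)] $\|\wh\Psi\|\le C\sqrt m$, $\ \|\E_0u_tu_t'-I\|\prec T^{-1/2}$ and $\|\E_0F_tu_t'\|\prec T^{-1/2}+n^{-1/2}$.
\item[(ii)] Every $z=\sum_{j\ge0}a_j'\varepsilon_{t-j}$ that is uncorrelated with $F_t$ satisfies
\[
\min_{v\in\mathbb R^d}\E_0(z-v'u_t)^2\le C\Bigl(\frac{\E z^2}m+\sum_{j>J}\|a_j\|^2\Bigr).
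\]
\item[(iii)] $q(J+1)-r\le d\le q(J+3m+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mom} and \eqref{eq:filters}, the pilot second moment matrix is within $O_P(nT_0^{-1/2}+1)$ of $\Lambda\Lambda'$ in operator norm. So $\wh V$ has $r$ columns with probability tending to one, and the Davis--Kahan inequality gives the bound on $\wh P-P$. It follows that
\[
\wh F_t=\wh HF_t+\nu_t,\qquad\wh H=n^{-1/2}\wh V'\Lambda,\qquad\E_0\|\nu_t\|^2\le C/n,
\]
and the singular values of $\wh H$ lie in $[c,C]$. As $f_F$ is bounded, $\|\E_0x_tx_t'\|\le C$. Also $\E_0\wh F_t\wh F_t'\ge cI$. By \eqref{eq:sample}, $\wh\Phi$ is within $\prec T^{-1/2}$ of the population regression coefficient $\Phi$, which is bounded.

(i) The bound on $\wh\Psi$ follows from the cutoff $1/m$. Over $\mathcal T_0$, the sample moments of $u_tu_t'$ and $\wh F_tu_t'$ are exactly $I$ and $0$. Use \eqref{eq:sample} and $F_t=\wh H^{-1}(\wh F_t-\nu_t)$.

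(ii) Let $k(\theta)$ and $h(\theta)$ be the transfer functions of $\chi$ and $F$. By \eqref{eq:filters}, $\|k(\theta)-\Lambda h(\theta)\|\le C\log n$. The smallest singular value of $k(\theta)$ is at least $\sqrt{c_0n}$, and $\|\Lambda\|\le C\sqrt n$. Therefore $h^*h\ge cI_q$ at every frequency, for large $n$. The left inverse $g=(h^*h)^{-1}h^*$ then has two bounded derivatives. Its Fourier sum $g_m$ of order $m$ has real coefficients and satisfies $\sup_\theta\|g-g_m\|\le C/m$.

Normalize $\E z^2=1$ and put $\Delta=1/m+(\sum_{j>J}\|a_j\|^2)^{1/2}$. Truncate $z$ at lag $J$, and replace $\varepsilon$ by the output of the filter $g_m$ applied to $F$. The result is a combination of $F_{t+m},\dots,F_{t-J-m}$ that is within $C\Delta$ of $z$ in $L^2$. By Parseval's identity its coefficient vector has norm at most $C$. Replacing $F$ by $\wh H^{-1}\wh F$ gives a vector $\alpha$ with $\|\alpha\|\le C$ and $\|z-\alpha'x_t\|_2\le C\Delta$.

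The projection of $z$ on $\spn(\wh F_t)$ has norm $O(n^{-1/2})$, because $z$ is uncorrelated with $F_t$. Projecting out $\wh F_t$ and replacing $\Phi$ by $\wh\Phi$ therefore gives $\|z-\alpha'\wt x_t\|_2\le C\Delta$. Finally, split $\alpha=\alpha_1+\alpha_2$ along the retained and the discarded eigenvectors of Part II. Then $\alpha_1'\wt x_t\in\spn(u_t)$, and \eqref{eq:sample} gives $\E_0(\alpha_2'\wt x_t)^2\le C/m$.

(iii) The elements of $\spn(\varepsilon_t,\dots,\varepsilon_{t-J})$ that are uncorrelated with $F_t$ form a space of dimension at least $q(J+1)-r$. By (ii), this space projects injectively into $\spn(u_t)$. For the upper bound, truncate the filter $H$ at lag $m$. This writes $\wt x_t$ as a linear function of $\varepsilon_{t+m},\dots,\varepsilon_{t-J-2m}$ plus a remainder. The covariance of the remainder has norm at most $C\rho^{2m}$ plus a negligible term, which is $o(1/m)$. By \eqref{eq:sample}, at most $q(J+3m+1)$ sample eigenvalues exceed $1/m$.
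\end{proof}

\paragraph{Decoupling.} In the formula for $Z_b$, keep the pilot matrices and replace all shocks dated before segment $b$ by independent copies, using fresh copies for each $b$. Given the pilot sample, the new matrices are i.i.d., with the law that $Z_1$ has under $\E_0$. Each observation involved changes by at most $C\sqrt n\rho^{L_0-J-m}$ in $L^2$, which is smaller than any power of $1/T$. The statistics $\wh\beta,\wh W,\wh{\mathcal V}$ are polynomials in the $Z_b$, so they also change by less than any power of $1/T$, with probability tending to one. The same holds for $\wh{\mathcal M}$, since $\wh s^{\,2}\ge1/\log T$ and $\|U^{1/2}-V^{1/2}\|\le\|U-V\|^{1/2}$ for positive semidefinite $U,V$.

We therefore treat the $Z_b$ as i.i.d. In Lemmas \ref{lem:block}--\ref{lem:reduce} we condition on a pilot sample for which Lemma \ref{lem:pilot} holds with $\|\wh P-P\|\prec T^{-1/2}+n^{-1}$, and we write $\E$ for $\E_0$. Note that $d=(1+o(1))qJ\prec1$, and that $NL/T$ and $T_*/T$ tend to one. Define
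\[
\beta=\E Z_1,\qquad\beta_0=\E e^\chi_tu_t',\qquad Y_b=\sqrt L\,(Z_b-\beta).
\]
Let $\Sigma$ be the covariance operator of $Y_1$ on $\mathbb R^{n\times d}$. Define $\mathcal V$ on $\mathbb S_d$ by $\langle S,\mathcal VS\rangle=n^{-1}\E\langle Y_1S,Y_2\rangle^2$.

\begin{lemma}\label{lem:block}\mbox{}
\begin{enumerate}
\item[(i)] $\bigl|\tau-\|\beta_0\|_F^2\bigr|\le C(\tau/m+t_J)$, $\ \|\beta_0\|_F\prec1$ and $\|\beta-\beta_0\|_F\prec\delta$.
\item[(ii)] $\|\Sigma\|\prec\kappa$, $\ \|\Sigma\|_F\prec\sqrt n$, $\ \tr\Sigma\le(1+o(1))\sigma^2nd$ and $\|\mathcal V\|\le\sigma^4+o(1)$.
\item[(iii)] For $\|S\|\le1$, each of $\E\langle Z_1S,Z_2\rangle^4$, $\E\langle Y_1S,Y_2\rangle^4$ and $\E\|Z_1\|_F^4$ is $\prec n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:pilot}(i), $\|\beta_0\|_F^2$ is the total variance of the projection of $e^\chi_t$ on $\spn(u_t)$, up to a negligible relative error. Apply Lemma \ref{lem:pilot}(ii) to each $e^\chi_{it}$ and sum over $i$. Theorem \ref{thm:size} gives $\tau\prec1$, and the first two claims follow.

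Split $u_t=u^\chi_t+u^\xi_t$ according to $y=\chi+\xi$. Then $\E\|u^\xi_t\|^2\prec1/n$. Since $P\beta_0=0$,
\[
\beta-\beta_0=-(\wh P-P)\beta_0+(I-\wh P)\Lambda\,\E F_tu_t'+(I-\wh P)\E\xi_tu_t^{\xi\prime}.
\]
We have $\|(I-\wh P)\Lambda\|\prec\sqrt{n/T}+n^{-1/2}$. The three terms are thus $\prec T^{-1/2}+n^{-1}$, $\prec(\sqrt{n/T}+n^{-1/2})(T^{-1/2}+n^{-1/2})$ and $\prec n^{-1/2}$. Each of these is at most $C\delta$.

(ii) Write $\wh e_t=\xi_t+\Delta_t$ with $\Delta_t=(I-\wh P)\chi_t-\wh P\xi_t$. Then
\[
\E\|\Delta_t\|^2\le C\bigl(\|(I-\wh P)\Lambda\|^2+\tau+1\bigr)\prec\kappa .
\]
Let $Y^0=L^{-1/2}\sum_{t\in I_1}\xi_tu_t^{\chi\prime}$, with covariance operator $\Sigma^0$. The difference $Y_1-Y^0$ is the centered version of $L^{-1/2}\sum_{t\in I_1}(\Delta_tu_t'+\xi_tu_t^{\xi\prime})$. So Lemma \ref{lem:mom}(i) gives $\E\|Y_1-Y^0\|_F^2\prec\kappa$. For $M\in\mathbb R^{n\times d}$, condition on $(\varepsilon_t)$ and use the bound on $f_\xi$:
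\[
\E\langle M,Y^0\rangle^2\le\frac{\sigma^2}L\sum_{t\in I_1}\E\|Mu^\chi_t\|^2\le(1+o(1))\sigma^2\|M\|_F^2 .
\]
Hence the map $M\mapsto\langle M,Y_1\rangle$ into $L^2$ is the sum of an operator of norm at most $(1+o(1))\sigma$ and an operator of Hilbert--Schmidt norm $\prec\sqrt\kappa$. This gives $\|\Sigma-\Sigma^0\|_F\prec\kappa$ and, with \eqref{eq:neg}, the first three claims.

For $S\in\mathbb S_d$ let $\mathcal S$ be the self-adjoint operator $M\mapsto MS$. It has $\|\mathcal S\|=\|S\|$ and $\|\mathcal S\|_F^2=n\|S\|_F^2$. Then
\[
n\langle S,\mathcal VS\rangle=\tr(\Sigma\mathcal S\Sigma\mathcal S)\le\|\Sigma\mathcal S\|_F^2\le\bigl(\|\Sigma^0\|\sqrt n+\|\Sigma-\Sigma^0\|_F\bigr)^2\|S\|_F^2 ,
\]
and \eqref{eq:neg} gives the last claim.

(iii) The variable $\langle Z_1S,Z_2\rangle$ is an average of terms $(\wh e_t'\wh e_s)(u_t'Su_s)$, where $t$ and $s$ belong to independent blocks. By H\"older's inequality and Lemma \ref{lem:mom}(i), each term has $L^4$ norm $\prec\|\Gamma_{\wh e}\|_F$. Moreover $\|\Gamma_{\wh e}\|_F\le2\|\Gamma_\xi\|_F+2\E\|\Delta_t\|^2\prec\sqrt n$. Passing from $Z$ to $Y$ costs at most a factor $4L$ in $L^4$ norm. The last bound follows from H\"older's inequality and $\E\|\wh e_t\|^2\le Cn$.
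\end{proof}

Let $\omega=\{n\binom N2\}^{-1/2}$ and define $X\in\mathbb S_d$ by $\langle S,X\rangle=\omega\sum_{b<b'}\langle Y_bS,Y_{b'}\rangle$. It is centered, with covariance $\mathcal V$.

\begin{lemma}\label{lem:clt}\mbox{}
\begin{enumerate}
\item[(i)] $\wh W=(\beta_0+R)'(\beta_0+R)+\sqrt{2n}\,X/T_*+R_1$, where $\|R\|_F\prec\delta$ and $\|R_1\|_F\prec\delta^2$.
\item[(ii)] $\|\wh{\mathcal V}-\mathcal V\|$ is negligible.
\item[(iii)] On an extended probability space there is $X^G\sim\mathcal N(0,\mathcal V)$, independent of $\Xi$, such that $\|X-X^G\|_F$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $\bar Z=\wh\beta-\beta$, expanding the sum gives
\[
\wh W=\beta'\beta+\beta'\bar Z+\bar Z'\beta+\sqrt{2n}\,X/T_* .
\]
Let $\Pi$ project on the range of $\beta$, which has dimension at most $d$. The first three terms add up to $(\beta+\Pi\bar Z)'(\beta+\Pi\bar Z)-\bar Z'\Pi\bar Z$. Also $\E\|\Pi\bar Z\|_F^2\le d^2\|\Sigma\|/(NL)\prec\delta^2$. Take $R=\beta-\beta_0+\Pi\bar Z$ and $R_1=-\bar Z'\Pi\bar Z$.

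(ii) Fix $S$ with $\|S\|\le1$. By Lemma \ref{lem:block}(iii), the $U$-statistic $\langle S,\wh{\mathcal V}S\rangle$ has variance $\prec1/N$. Its bias is
\[
n^{-1}\bigl\{L^2\langle\beta S,\beta\rangle^2+2L\langle\beta S,\Sigma(\beta S)\rangle\bigr\}\prec\kappa/n .
\]
Polarize over an orthonormal basis of $\mathbb S_d$, whose dimension is $\prec1$.

(iii) Put $Y_{<b}=Y_1+\dots+Y_{b-1}$. Then $X=\sum_bX_b$, where $\langle S,X_b\rangle=\omega\langle Y_{<b}S,Y_b\rangle$ are martingale differences. Given $Y_b$, each is a sum of i.i.d.\ centered terms. So Lemma \ref{lem:block}(iii) and the Marcinkiewicz--Zygmund inequality give $\E\|X_b\|_F^4\prec N^{-2}$, uniformly in $b$.

Let $\mathcal V_b$ be the conditional covariance of $X_b$ given the earlier blocks. For $\|S\|\le1$ we have $\langle S,\mathcal V_bS\rangle=\omega^2\langle Y_{<b},\mathcal QY_{<b}\rangle$ with $\mathcal Q=\mathcal S\Sigma\mathcal S$. Separating diagonal and off-diagonal terms,
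\[
\operatorname{Var}\langle Y_{<b},\mathcal QY_{<b}\rangle\le N\,\E\langle Y_1,\mathcal QY_1\rangle^2+2N^2\tr(\Sigma\mathcal Q\Sigma\mathcal Q)\prec Nn^2+N^2\kappa^2n .
\]
Here we used $\E\langle Y_1,\mathcal QY_1\rangle^2\le\E\langle Y_1S,Y_2\rangle^4$, by Jensen's inequality, and $\tr(\Sigma\mathcal Q\Sigma\mathcal Q)\le\|\Sigma\|^2\|\Sigma\|_F^2$. By polarization,
\[
\sum_b\E\|\mathcal V_b-\E\mathcal V_b\|\prec\Delta:=N^{-1/2}+\kappa/\sqrt n,
\]
and $\Delta$ is negligible.

Let the $G_b\sim\mathcal N(0,\E\mathcal V_b)$ be independent of each other and of the data. Their sum is $\mathcal N(0,\mathcal V)$. Let $\varphi$ have second and third derivatives bounded by $M$. Replace $X_b$ by $G_b$ one at a time, starting from the last, and expand $\varphi$ around $\sum_{j<b}X_j+\sum_{j>b}G_j$. The first-order terms have mean zero. The second-order terms contribute $\prec M\,\E\|\mathcal V_b-\E\mathcal V_b\|$, and the third-order terms contribute $\prec MN^{-3/2}$. Hence $|\E\varphi(X)-\E\varphi(\sum_bG_b)|\prec M\Delta$, uniformly in $\varphi$.

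For any Borel set and $0<\epsilon_1<1$, mollification gives such a $\varphi$, with $M\prec\epsilon_1^{-3}$, lying between the indicators of the set and of its $\epsilon_1$-neighbourhood. Take $\epsilon_1=\Delta^{1/5}$. The Prokhorov distance between the two laws is then at most $\epsilon_1$ for large $T$. By the theorem of Strassen (1965), laws within Prokhorov distance $\epsilon_1$ can be coupled so that the variables differ by more than $\epsilon_1$ with probability at most $\epsilon_1$. This coupling does not involve $\Xi$.
\end{proof}

The next lemma reduces the problem to a deformed GOE matrix. Put
\[
\underline w=\frac{\sqrt n}{T\log T},\qquad\bar k=\#\{k:w_k\ge\underline w\},\qquad s^2=\|\mathcal V\|+\frac1{\log T},\qquad\bar w=\frac{s\sqrt{nd}}{T_*} .
\]
Let $a_k=\E u_tF^w_{kt}$ and $\mathbf A=(a_1,\dots,a_{\bar k})$.

\begin{lemma}\label{lem:reduce}
Suppose $t_J\le C\underline w/\log T$. Then $\bar w\le(1+o(1))\sigma^2\sqrt{nqJ}/T$, $\ \|\mathbf A'\mathbf A-I\|\to0$, and
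\begin{equation}\label{eq:spiked}
\wh{\mathcal M}=\wt{\mathbf A}\operatorname{diag}(w_k/\bar w)_{k\le\bar k}\,\wt{\mathbf A}'+G+\mathcal E .
\end{equation}
Here $G$ is a GOE matrix, $\|\wt{\mathbf A}-\mathbf A\|=o_P(1)$, and $\|\mathcal E\|=O_P\{(d\log T)^{-1/2}\}$. If $\tau=0$, the first term is absent and $\|\mathcal E\|$ is negligible.
\end{lemma}

\begin{proof}
The bound on $\bar w$ follows from Lemmas \ref{lem:pilot}(iii) and \ref{lem:block}(ii). For a unit vector $\alpha$, the variable $\sum_{k\le\bar k}\alpha_kF^w_{kt}$ has unit variance and is uncorrelated with $F_t$. Its variance beyond lag $J$ is at most $t_J/\underline w\to0$. Lemma \ref{lem:pilot}(i)--(ii) gives $\|\mathbf A\alpha\|\to1$, uniformly in $\alpha$.

We have $\beta_0=\sum_k\sqrt{w_k}\,p_ka_k'$. Let $\Pi$ project on $p_1,\dots,p_{\bar k}$. Then
\[
(\beta_0+R)'\Pi(\beta_0+R)=\sum_{k\le\bar k}w_k\,(a_k+w_k^{-1/2}R'p_k)(a_k+w_k^{-1/2}R'p_k)' .
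\]
Let $\wt{\mathbf A}$ have columns $(\bar w/\wh w)^{1/2}(a_k+w_k^{-1/2}R'p_k)$. By \eqref{eq:neg}, $\|R\|/\sqrt{\underline w}$ is negligible. By Lemma \ref{lem:clt}(ii), so is $\wh w/\bar w-1$. Hence $\|\wt{\mathbf A}-\mathbf A\|=o_P(1)$.

The remaining part satisfies $\|(I-\Pi)(\beta_0+R)\|^2=O_P(\underline w)$, and $\underline w/\bar w\le C(d\log T)^{-1/2}$. If $\tau=0$, this part is $\prec\delta^2$, and $\delta^2/\bar w$ is negligible. In all cases $\|R_1\|/\wh w$ is negligible.

Finally, by Lemma \ref{lem:clt} and the square root inequality above, the term in $X$ and the added noise in \eqref{eq:M} together differ negligibly from
\[
G=\sqrt{2/d}\,\bigl\{X^G/s+(I-\mathcal V/s^2)^{1/2}\Xi\bigr\}.
\]
The expression in braces is a standard Gaussian element of $\mathbb S_d$.
\end{proof}

We use the following classical facts about a GOE matrix $G$ as $d\to\infty$. Its law is orthogonally invariant, its spectral measure converges to the semicircle law, and $\|G\|\to2$ in probability. Moreover $d^{2/3}\{\mu_1(G)-2\}$ converges to the law of Tracy and Widom (1996). For $z>2$, the semicircle law has Stieltjes transform $\psi(z)=(z-\sqrt{z^2-4})/2$. It decreases from $1$ to $0$ and satisfies $-\psi'=\psi^2/(1-\psi^2)$.

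\begin{lemma}\label{lem:spike}
Let $d\to\infty$ and $M=\wt{\mathbf A}\Gamma\wt{\mathbf A}'+G+\mathcal E$, with $\Gamma=\operatorname{diag}(\gamma_1\ge\dots\ge\gamma_{\bar k}>0)$. Let $\Gamma$ and $\mathbf A=(a_1,\dots,a_{\bar k})$ be deterministic, with $\|\mathbf A'\mathbf A-I\|\to0$. Let $G$ be a GOE matrix, and let $\|\wt{\mathbf A}-\mathbf A\|$ and $\|\mathcal E\|$ be $o_P(1)$. Suppose that $\liminf\gamma_k>1$, and that either $\bar k$ is bounded or $\gamma_k\to\infty$. Then $\gamma_k\psi(\mu_k(M))\to1$ in probability.

If also $|\gamma_k/\gamma_j-1|\ge c$ for all $j\ne k$, then the $k$th unit eigenvector $v$ of $M$ satisfies $(a_k'v)^2=1-\gamma_k^{-2}+o_P(1)$.
\end{lemma}

\begin{proof}
Put $\wt G=G+\mathcal E$. We claim that
\begin{equation}\label{eq:iso}
\wt{\mathbf A}'(z-\wt G)^{-1}\wt{\mathbf A}=\psi(z)\{I+o_P(1)\},\qquad\wt{\mathbf A}'(z-\wt G)^{-2}\wt{\mathbf A}=-\psi'(z)\{I+o_P(1)\}
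\end{equation}
in operator norm. This holds uniformly over $z\ge z_T$ for any $z_T\to\infty$, because $\|\wt G\|=O_P(1)$. If $\bar k$ is bounded, it holds uniformly over $z\ge2+\epsilon$. Indeed, at a fixed $z$ it follows from orthogonal invariance and the semicircle law, and equicontinuity extends it to compact sets.

For $z>\|\wt G\|$, Sylvester's law of inertia shows that the number of eigenvalues of $M$ above $z$ equals the number of eigenvalues of $\Gamma^{1/2}\wt{\mathbf A}'(z-\wt G)^{-1}\wt{\mathbf A}\Gamma^{1/2}$ above one. By \eqref{eq:iso} and the min-max principle, the latter eigenvalues are $\gamma_j\psi(z)(1+o_P(1))$, uniformly in $j$. Choosing $z$ with $\gamma_k\psi(z)=1\pm\epsilon$, for small $\epsilon$, proves the first assertion.

Let $z=\mu_k(M)$ and $\alpha=\Gamma\wt{\mathbf A}'v$, so that $v=(z-\wt G)^{-1}\wt{\mathbf A}\alpha$. By \eqref{eq:iso},
\[
\Gamma^{-1}\alpha=\wt{\mathbf A}'v=\gamma_k^{-1}\{I+o_P(1)\}\alpha,\qquad1=\|v\|^2=-\psi'(z)\|\alpha\|^2(1+o_P(1)).
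\]
The first identity and the gap condition give $\alpha_k^2=\|\alpha\|^2(1+o_P(1))$. Hence
\[
(\wt{\mathbf A}'v)_k^2=\gamma_k^{-2}\alpha_k^2=-\frac{\psi(z)^2}{\psi'(z)}+o_P(1)=1-\gamma_k^{-2}+o_P(1).\qedhere
\]
\end{proof}

The last lemma prepares the lower bounds. In Example \ref{ex} take $J_0=\lfloor\ell(T\sqrt n/\log^3T)\rfloor$, so that $d=(1+o(1))q\ell(T\sqrt n)$. Given $0<\gamma<\gamma_1$, choose $\gamma_0$ strictly between them. Consider the prior $\Theta=\lambda v'$, where $\lambda\sim\mathcal N(0,\gamma_0w^*I/n')$ and $v$ is independent and uniform on the unit sphere of $\mathbb R^d$. Let $\mathbf X$ be the $T\times d$ matrix with rows $x_t^{\circ\prime}$. By Lemma \ref{lem:mom}(ii), $\mathbf X'\mathbf X/T=I+o_P(1)$ in operator norm.

\begin{lemma}\label{lem:lower}
Under this prior, the model lies in $\mathcal P_n(\gamma)$ with probability tending to one. Outside an event of vanishing probability that depends only on $\mathbf X$, the data and the shocks $(\varepsilon_t)$ can be simulated from $n'$ i.i.d.\ vectors with law
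\begin{equation}\label{eq:wishart}
\mathcal N(0,I+bvv'),\qquad b=\gamma_1\sqrt{d/n'},
\end{equation}
by a rule that does not depend on $v$. Applied to $\mathcal N(0,I)$ vectors, the same rule produces the model with $\Theta=0$.
\end{lemma}

\begin{proof}
The strength is $\|\lambda\|^2=(1+o_P(1))\gamma_0w^*$, which tends to zero. The largest squared entry of $O\Theta$ is $O_P(w^*\log n/n)=O_P\{\log^{3/2}T/(T\sqrt n)\}$, while $\rho^{2J_0}\ge\log^3T/(T\sqrt n)$. So \eqref{eq:member} holds with probability tending to one.

Given $(\varepsilon_t)$, the least squares estimator of $\Theta$ is sufficient. Its rows are those of $\Theta$ plus independent $\mathcal N(0,\sigma^2(\mathbf X'\mathbf X)^{-1})$ errors. Define $T_1$ by $\gamma_0w^*T_1=\gamma_1\sigma^2\sqrt{n'd}$, so that $T_1/T\to\gamma_1/\gamma_0>1$. On the event $\mathbf X'\mathbf X\le T_1I$, the estimator can be generated by adding independent noise to an observation of $\Theta$ with i.i.d.\ $\mathcal N(0,\sigma^2/T_1)$ errors. Multiply that observation by $\sqrt{T_1}/\sigma$. Given $v$, its rows are i.i.d.\ with law \eqref{eq:wishart}.
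\end{proof}

\subsection{Proof of Theorem \ref{thm:detect}}

The choice of $J$ gives $t_J\le C\underline w/\log T$ and $J/\ell(T\sqrt n)\to1$. So Lemma \ref{lem:reduce} applies, with $\bar w\le(1+o(1))w^*$.

\emph{Part 1.} If $\tau=0$, then $\|\wh{\mathcal M}-G\|$ is negligible and $d\prec1$, which gives the limit law. In general, the first term in \eqref{eq:spiked} has rank at most $r_w$. Thus, when $r_w<d$,
\[
\mu_{r_w+1}(\wh{\mathcal M})\le\mu_1(G)+\|\mathcal E\|=2+o_P(d^{-1/4}).
\]

\emph{Part 2.} Fix $\gamma'\in(1,\gamma)$. For large $T$ we have $k\le\bar k$ and $w_k/\bar w\ge\gamma'$. In \eqref{eq:spiked}, lower the first $k$ diagonal entries to $\gamma'$ and delete the others. This can only decrease the eigenvalues. By Lemma \ref{lem:spike}, the $k$th eigenvalue of the new matrix tends to $\psi^{-1}(1/\gamma')>2$.

\emph{Part 3.} Take traces in Lemma \ref{lem:clt}(i). Since $\operatorname{Var}(\tr X)\le d\|\mathcal V\|$, the term in $X$ is $O_P(w^*)$. By Lemma \ref{lem:block}(i) and \eqref{eq:neg}, the other terms add up to $(1+o_P(1))\tau+o_P(w^*)$.

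\emph{Part 4.} Take $\gamma<\gamma_1<\gamma_2<1$. By Lemma \ref{lem:lower}, it is enough to bound the sum of the errors for testing $\mathcal N(0,I)$ against the mixture over $v$ in \eqref{eq:wishart}. Let $\mathcal L$ be the likelihood ratio and $\wt v$ an independent copy of $v$. A Gaussian integration gives, under the null and for large $T$,
\[
\E\mathcal L^2=\E\{1-b^2(v'\wt v)^2\}^{-n'/2}\le\E\exp\{\gamma_2^2\,d\,(v'\wt v)^2/2\}\le(1-\gamma_2^2)^{-1/2}.
\]
The first inequality uses $b\to0$. The second holds because the even moments of $\sqrt d\,v'\wt v$ are at most those of a standard normal variable. By the Cauchy--Schwarz and H\"older inequalities, the sum of the errors of any test is at least
\[
\E\min(1,\mathcal L)\ge\tfrac12(\E\sqrt{\mathcal L})^2\ge\frac1{2\,\E\mathcal L^2}.
\]
Let $\gamma_2\downarrow\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:recover}}

\emph{Part 1.} By \eqref{eq:sample} and Lemmas \ref{lem:mom} and \ref{lem:pilot}(i), the sample averages of $u_tu_t'$, $u_tF^w_{kt}$ and $(F^w_{kt})^2$ are within $o_P(1)$ of $I$, $a_k$ and $1$. Hence
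\[
R^2(\wh F^w_k,F^w_k)=(a_k'\wh v_k)^2+o_P(1).
\]
Apply Lemma \ref{lem:spike} to \eqref{eq:spiked}, with $\gamma_k=w_k/\bar w\ge(1-o(1))w_k/w^*$. This proves (a) and (b).

\emph{Part 2.} Part 1(a) shows that the lower limit is at least $(1-\gamma^{-2})_+$. For the upper limit, take $\gamma_1>\max(\gamma,1)$ and the prior of Lemma \ref{lem:lower}, and reveal $(\varepsilon_t)$ to the statistician. The true path is $\pm\mathbf Xv$. Projecting an estimate on the range of $\mathbf X$ cannot lower its $R^2$, so we may take it to be $\mathbf X\wt v$ with $\|\wt v\|=1$. Then $R^2=(\wt v'v)^2+o_P(1)$. It remains to bound $\E(\wt v'v)^2$ in the experiment \eqref{eq:wishart}.

Let $S$ be the second moment matrix of the $n'$ vectors. The posterior density of $v$ on the sphere is proportional to $\exp(cv'Sv)$, with $c=n'b/(2+2b)>0$. In an eigenbasis of $S$ this density is invariant under sign changes, so $\E(vv'\mid S)$ is diagonal. Exchanging two coordinates shows that the diagonal entries are ordered like the eigenvalues of $S$. The leading eigenvector of $S$ therefore maximizes $\E(\wt v'v)^2$ among all estimators.

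Given $v$, we can write $S=\Omega^{1/2}S_0\Omega^{1/2}$, where $\Omega=I+bvv'$ and $n'S_0$ is a standard Wishart matrix with $n'$ degrees of freedom. Theorem 4 of Bubeck et al.\ (2016) states that, when $d^3/n'\to0$, the total variation distance between $\sqrt{n'/d}\,(S_0-I)$ and a GOE matrix $G$ tends to zero. Since $b\to0$, we can couple them so that
\[
\sqrt{n'/d}\,(S-I)=\gamma_1vv'+G+o_P(1).
\]
By Lemma \ref{lem:spike}, the maximal value of $\E(\wt v'v)^2$ tends to $1-\gamma_1^{-2}$. Let $\gamma_1\downarrow\max(\gamma,1)$. \qed

\subsection{Proof of Theorem \ref{thm:risk}}

\emph{Part 1.} Here A\ref{A4} holds, $t_J\le C$, and $n\mathcal R^*\asymp\log T$. For $\lambda\in[0,1]$,
\[
\wh Py_t+\lambda\wh\beta u_t-\chi_t=\{(\wh P-P)y_t+P\xi_t\}+\{\lambda\wh\beta u_t-e^\chi_t\}.
\]
By Lemma \ref{lem:pilot}, the time average of the squared norm of the first term is $O_P(n/T_0+1)=o_P(\log T)$.

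For the second term we need three approximations. Put $b=\|\beta_0\|_F^2$ and $v=\tr\Sigma/(NL)$. Lemmas \ref{lem:block} and \ref{lem:clt}(i) give $\wh\tau=b+o_P(1)$. They also give $\langle\wh\beta,\beta_0\rangle=b+o_P(1)$, because this inner product has variance $\prec\kappa/T$. Next,
\[
\|\wh\beta\|_F^2=\frac{N-1}N\,\wh\tau+\frac1{N^2}\sum_{j=1}^N\|Z_j\|_F^2=b+v+o_P(1),
\]
because the last sum, with its factor $N^{-2}$, has mean $v+\|\beta\|_F^2/N$ and variance $\prec n^2/N^3$.

By \eqref{eq:sample} and Lemmas \ref{lem:mom} and \ref{lem:pilot}(i), the sample averages of $u_tu_t'$, $e^\chi_tu_t'$ and $\|e^\chi_t\|^2$ differ negligibly from $I$, $\beta_0$ and $\tau$. Also $\|\wh\beta\|_F\prec1$. So, uniformly in $\lambda\in[0,1]$,
\begin{align*}
\frac1T\sum_t\|\lambda\wh\beta u_t-e^\chi_t\|^2&=\lambda^2\|\wh\beta\|_F^2-2\lambda\wh\tau+\tau+o_P(1)\\
&=(1-\lambda)^2b+\lambda^2v+(\tau-b)+o_P(1).
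\end{align*}
The weight $\wh\lambda$ minimizes the quadratic in the first line. The error at $\wh\lambda$ is therefore at most $bv/(b+v)+(\tau-b)+o_P(1)$. Lemma \ref{lem:block} gives $b=\tau+o(\log T)$ and $v\le(1+o(1))n\mathcal R_{\rm d}$, with equality in the latter for the white noise of Example \ref{ex}. Theorem \ref{thm:size} gives $\tau\le(1+o(1))n\mathcal R_{\rm s}$. The function $bv/(b+v)$ is increasing and $1$-Lipschitz in each argument, and both inequalities follow.

\emph{Part 2.} Use the Gaussian prior from the proof of Theorem \ref{thm:size}, with entries of variance $b_1/n$ and $b_1<B$. It gives $\mathcal P_n$ probability tending to one, and $d=(1+o(1))q\ell(n)$. Given the data and $(\varepsilon_t)$, the rows of $\Theta$ are independent Gaussian vectors with covariance
\[
(nI/b_1+\mathbf X'\mathbf X/\sigma^2)^{-1}=(n/b_1+T/\sigma^2)^{-1}\{I+o_P(1)\}.
\]
The matrix $(\chi_1,\dots,\chi_T)$ equals $O\Theta\mathbf X'$ plus a known term, so it is conditionally Gaussian. By the inequality of Anderson (1955), a Gaussian measure gives a ball of fixed radius the largest probability when the ball is centered at its mean. The error of any estimator is thus stochastically at least that of the posterior mean. By the law of large numbers, the latter error is
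\[
(1+o_P(1))\,\frac{d}{n/b_1+T/\sigma^2}.
\]
For $b_1$ close enough to $B$, this exceeds $(1-\epsilon)\mathcal R^*$ with probability tending to one. \qed

\end{document}
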